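# LINE SEARCH BY INTERPOLATING POLYNOMIALS THAT KEEP THE MINIMUM BRACKETED

Claude

*Autonomous unpublished manuscript*

Sequential fitting of polynomials of degree $n$ to function values locates a minimum with an order of convergence $\sigma_n$, which is an algebraic integer. We ask whether any rule for discarding points retains this order when the $n+1$ interpolation points must bracket the minimum. Near a minimum $\alpha$ of a $C^{n+2}$ function with $f''(\alpha)>0$ and $f^{(n+1)}(\alpha)\ne0$, the answer is arithmetic. The order $\sigma_n$ is unattainable exactly when its minimal polynomial is primitive modulo 2 and either $n$ is even or $f^{(n+1)}(\alpha)<0$. We also find the average order of every superlinear run of the rule that discards the worst dispensable point. For cubics with $f^{(4)}(\alpha)<0$ this is $1.4536\ldots$, and no superlinear run of any rule does better.

## Introduction

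A line search based on interpolation fits a polynomial to $n+1$ function values, evaluates the function at the minimum of the polynomial, and discards one old point. In the Sequential Polynomial Fitting Algorithm (SPFA) the oldest point is discarded. Tamir [14] showed, under a regularity assumption on the errors, that the order of the SPFA is the positive root $\sigma_n$ of

$$C_n(x)=x^{n+1}-x^{n-1}-x^{n-2}-\cdots-1. \tag{1}$$

For the quadratic case see also Jarratt [9] and Brent [2].

Practical searches, such as the quadratic and cubic procedure of [4], choose the discarded point so that the minimum stays bracketed. Tamir observed that the difference equation method does not cover such searches. Referring to informal arguments in [10], [11], he conjectured that their order is also $\sigma_n$. For $n=2$ it is well known that one end of the bracket can stick and make the convergence linear [6]. The remedies in [2], [5], [12] change the way trial points are generated. We know of no determination of the order for $n\ge3$.

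A stuck endpoint might be thought the result of a poor choice of discard. We therefore ask a question that does not refer to a particular rule: *for which $n$ is the order $\sigma_n$ compatible with bracketing at all?*

The answer depends on the signs of the errors, which play no part in [14]. Their logarithmic magnitudes obey the recurrence with characteristic polynomial $C_n$. Their signs obey the same recurrence modulo 2, up to a constant, and so form a shift register sequence. If the register has maximal period, the signs must pass through a pattern that is not a bracket, and some order must be sacrificed to avoid it. Otherwise the search can be steered onto a cycle of patterns that are all brackets. The idea of following a periodic pattern of error signs occurs in the analysis of the Illinois root finder by Dowell and Jarratt [3].

The algorithms to be studied are as follows. Let $f$ have a minimum at $\alpha$, let $n\ge 2$, and put $J=[\alpha-L,\alpha+L]$. A *bracket* is a set $X$ of $n+1$ distinct points of $J$ on which the least value of $f$ is taken at a point that is neither leftmost nor rightmost. We call that point $x_0$, and label the others so that

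$$f(x_0)\le f(x_1)\le\cdots\le f(x_n).$$

Let $u$ minimize on $J$ the polynomial $P$ of degree at most $n$ that interpolates $f$ on $X$. A *$j$-step* replaces $x_j$ by $u$. It is *permitted* if the new set is a bracket.

A *rule* is any method of choosing permitted steps from the points and values computed so far. The *standard rule* takes the largest permitted $j$. For $n=2$ it is the three-point pattern of [11].

The search ends if $\alpha\in X$ or $u\in X$. A sequence of brackets $X_0,X_1,\ldots$ that does not end is called a *run*. We write $\alpha+e_k$ for the point that is new in $X_k$.

## Brackets and Convergence Orders

We measure speed as in [14]. Statements about orders refer to runs with $e_k\to0$.

DEFINITION. The *order* of a run is the supremum of the $p\ge0$ for which $\limsup|e_{k+1}|/|e_k|^p<\infty$. Its *average order* is $\liminf(\ln(1/|e_k|))^{1/k}$. The run is *superlinear* if $e_{k+1}/e_k\to0$.

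A run that is not superlinear has order at most 1. The order of a superlinear run is at most its average order.

*Assumption* 1. The function $f$ is $C^{n+2}$ near $\alpha$, with $f'(\alpha)=0$, $f''(\alpha)>0$ and $f^{(n+1)}(\alpha)\ne0$. The number $L$ is sufficiently small, depending on $f$ and $n$ only.

This assumption is in force throughout. We distinguish three cases.

- **Case I:** $n$ is odd and $f^{(n+1)}(\alpha)>0$.
- **Case II:** $n$ is even.
- **Case III:** $n$ is odd and $f^{(n+1)}(\alpha)<0$.

Put $M_n=C_n$ for even $n$, and $M_n=C_n/(x+1)$ for odd $n$. By [14, Theorem B.2], all roots of $M_n$ other than $\sigma_n$ have modulus less than 1. As its constant term is $-1$, $M_n$ is the minimal polynomial of $\sigma_n$. A polynomial of degree $r$ is *primitive modulo 2* if $x$ has multiplicative order $2^r-1$ modulo that polynomial over $GF(2)$.

Our main result is

THEOREM 1. (a) *In Cases II and III, suppose that $M_n$ is primitive modulo 2. Then there is a number $\bar\sigma_n<\sigma_n$, depending only on $n$, that bounds the order of every run, for every rule and every starting bracket. It also bounds the average order of every superlinear run.*

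(b) *In Case I, and in Cases II and III when $M_n$ is not primitive modulo 2, some rule has order exactly $\sigma_n$ from a nonempty open set of starting brackets. This set contains brackets arbitrarily close to $\alpha$.*

The polynomial $M_n$ is primitive for $n=2,3,4,6,7$. It is not primitive when $n>2$ and $n\equiv0,1,2,5\pmod 8$ (Lemma B.3).

Part (b) cannot be extended to all starts. Call a bracket *trapped* if one of its points $y$ lies on one side of $\alpha$, the other $n$ lie on the other side, and

$$(y-\alpha)^{n-1}f^{(n+1)}(\alpha)>0. \tag{2}$$

Trapped brackets exist in Cases I and II, and they form an open set.

THEOREM 2. *In a run starting from a trapped bracket, the point $y$ is never discarded, whatever the rule. The order is at most $\sigma_{n-1}$, where $\sigma_1=1$.*

Thus the conjecture of [14] fails in every degree and for every rule. For the standard rule the possibilities can be listed exactly.

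THEOREM 3. *For $n=2$ no run of any rule is superlinear. For $n\ge3$, every superlinear run of the standard rule has one of the following average orders:*

1. *$\sigma_n$, which occurs exactly under the conditions of Theorem* 1(b);
2. *$\sigma_{n-1}$, which occurs exactly in Cases I and II;*
3. *a number $\rho_n\in(\sigma_{n-1},\sigma_n)$, given by* (8), *which occurs exactly when the loop defined there exists.*

*The first two values are also the orders of the corresponding runs. Every value that occurs does so on a nonempty open set of starts.*

The results for small degrees are tabulated below.

| $n$ | sign of $f^{(n+1)}(\alpha)$ | $\sigma_n$ | attained by some rule? | average order of superlinear standard runs |
|---|---|---|---|---|
| 2 | either | 1.3247 | no | no such runs |
| 3 | $+$ | 1.4656 | yes | 1.3247 or 1.4656 |
| 3 | $-$ | 1.4656 | no | 1.4536 |
| 4 | either | 1.5342 | no | 1.4656 |
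| 5 | $+$ | 1.5701 | yes | 1.5342 or 1.5701 |
| 5 | $-$ | 1.5701 | yes | 1.5701 |
| 6 | either | 1.5900 | no | 1.5701 |

The next two theorems are proved in Appendices A and C, respectively. The first shows that the runs classified in Theorem 3 are the typical ones. The second identifies the best rule for cubics in Case III.

THEOREM 4. *Let $n\ge3$. Among the brackets in $[\alpha-h,\alpha+h]$, the proportion, in Lebesgue measure, from which the standard rule generates a superlinear run tends to 1 as $h\to0$.*

THEOREM 5. *Let $n=3$ and $f^{(4)}(\alpha)<0$. Let $\lambda=3.071488\ldots$ be the largest real root of $\lambda^4-3\lambda^3-\lambda+1$. Every superlinear run of every rule has average order at most $\lambda^{1/3}=1.4536\ldots$. Equality holds for the standard rule.*

We turn to the proofs of Theorems 1–3. From now on $\alpha=0$. In Case II we replace $x$ by $-x$, if necessary, so that $f^{(n+1)}(0)>0$. Put

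$$A=\frac{(-1)^nf^{(n+1)}(0)}{(n+1)!\,f''(0)}.$$

Appendix A shows that there is an $\epsilon\in(0,1/8]$ such that

$$\frac12\le\frac{u}{A\,x_1\cdots x_n}\le2\qquad\text{whenever } 0<|x_0|\le\epsilon|x_j|\text{ for all }j\ge1. \tag{3}$$

The *word* of a bracket is $w=b_n\cdots b_1b_0$, where $b_j=0$ if $x_j>0$ and $b_j=1$ if $x_j<0$. By (3), the letter of the new point is

$$t=c+b_1+\cdots+b_n\pmod2, \tag{4}$$

where $c=1$ in Case I and $c=0$ in Cases II and III. Call a word *admissible* if $b_1,\ldots,b_n$ are not all equal.

Consider a superlinear run. For large $k$ the point $e_k$ is much closer to 0 than all earlier points. It is therefore the point $x_0$ of $X_k$, and (3) applies. There are only finitely many 0-steps, because a 0-step leaves $x_1,\ldots,x_n$ unchanged and gives $|e_{k+2}/e_{k+1}|\ge1/4$. Hence the late steps are described as follows:

$$\text{a $j$-step, $j\ge1$, deletes $b_j$ and appends $t$; it is permitted iff the new word is admissible.} \tag{5}$$

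Let $\Phi$ be the $n$-step, regarded as a map on all $2^{n+1}$ words. It is a permutation, since $t$ determines $b_n$ when the other letters are known. A cycle of $\Phi$ is *clear* if all its words are admissible. The following two facts are proved in Appendix B.

LEMMA 1. *There is no clear cycle if and only if $c=0$ and $M_n$ is primitive modulo 2.*

LEMMA 2. *Suppose a clear cycle exists. From the admissible word of any untrapped bracket, the cycle can be reached in at most $3n$ permitted steps of the form* (5).

To realize sequences of words by runs, define for a bracket not containing 0

$$\gamma(X)=\max\{|u/x_0|,\ |x_0/x_1|,\ldots,|x_0/x_n|\}.$$

Call $X$ *graded* if $\gamma(X)\le4^{-3n}\epsilon$.

LEMMA 3. *Start from a graded bracket. Take permitted steps, with $j\ge1$ in the first $3n$ steps and $j\ge2$ afterwards. The result is a superlinear run, and* (5) *holds at every step.*

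This is proved in Appendix A. For $n\ge3$, each admissible word belongs to an open set of graded brackets near 0. Indeed, take $|x_0|=h^2$ and $|x_j|=2^jh$ with the prescribed signs. Then $u=O(h^n)$ and $\gamma=O(h)$, and these estimates survive small perturbations.

It remains to convert a sequence of steps into an order. Let $T_j$ be the nonnegative matrix that deletes $D_j$ from $D=(D_n,\ldots,D_0)$ and appends $D_1+\cdots+D_n$. For $j\ge1$ it preserves the cone

$$\mathcal K=\{0\le D_n\le\cdots\le D_0\le D_1+\cdots+D_n\}.$$

Given a superlinear run, fix a large index $k_0$ and put $D^{(k_0)}=\mathbf 1=(1,\ldots,1)$. Set $D^{(k+1)}=T_jD^{(k)}$ when the step from $X_k$ is a $j$-step. We claim that

$$d_k:=\ln(1/|e_k|)\asymp D_0^{(k)}, \tag{6}$$

where $\asymp$ means that the ratio lies between positive constants.

To see this, let $\delta$ be the vector with entries $\ln(1/|x_j|)$. By (3), a $j$-step maps it to $T_j\delta$, with an error of at most $\Lambda=|\ln|A||+\ln2$ in the last entry only. Since $n\ge2$, the new vector $\delta'$ satisfies

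$$\delta'+\Lambda\mathbf1\le T_j(\delta+\Lambda\mathbf1),\qquad \delta'-\Lambda\mathbf1\ge T_j(\delta-\Lambda\mathbf1).$$

For small $L$ the vector $\delta-\Lambda\mathbf 1$ is positive, and (6) follows by induction.

LEMMA 4. *Consider a superlinear run.*

(i) *If all late steps are $r$-steps, where $r\in\{n-1,n\}$ and $r\ge2$, then the order and the average order equal $\sigma_r$.*

(ii) *If some point is never discarded, the average order is at most $\sigma_{n-1}$.*

(iii) *If every $m$ consecutive late steps include one that is not an $n$-step, the average order is at most a constant less than $\sigma_n$ that depends only on $n$ and $m$.*

PROOF. (i) By (3), $d_{k+1}=d_{k-1}+\cdots+d_{k-r}+O(1)$. The roots of $C_r$ are simple, and those other than $\sigma_r$ have modulus at most 1 [14, Appendix B]. Hence $d_k=\beta\sigma_r^k+O(k)$. By (6), $d_k$ grows exponentially, so $\beta>0$ and $d_{k+1}/d_k\to\sigma_r$.

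(ii) In every run $D_j^{(k)}\le D_0^{(k-j)}$. Here also $D_n^{(k)}=1$. Thus $D_0^{(k+1)}\le1+\sum_{j=1}^{n-1}D_0^{(k-j)}$, and (6) gives the bound.

(iii) The graph of $T_n$ is strongly connected and has cycles of lengths 2 and 3. So some power of $T_n$ is positive. Let $\ell$ be a positive left eigenvector for its dominant eigenvalue $\sigma_n$. For $D\in\mathcal K$ we have $T_jD\le T_nD$, and hence

$$\ell T_jD\le\sigma_n\ell D,\qquad\text{with equality only if }T_jD=T_nD,\text{ that is, }D_j=D_n. \tag{7}$$

By the Perron–Frobenius theorem, the direction of $T_n^kD$ tends to that of $(1,\sigma_n,\ldots,\sigma_n^n)$, uniformly on $\mathcal K\setminus\{0\}$. Choose $k_1$ so that the entries of $T_n^kD$ are distinct for all $k\ge k_1$.

Take a block of $k_1+m$ steps with $j<n$ somewhere among the last $m$. If equality held in (7) throughout the block, the successive vectors would be $T_n^kD$. The step with $j<n$ would then give strict inequality, a contradiction. There are finitely many blocks, and $\{D\in\mathcal K:\ell D=1\}$ is compact. So each such block multiplies $\ell D$ by at most $q\sigma_n^{k_1+m}$, for a fixed $q<1$. Now apply (6).

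PROOF OF THEOREM 1. (a) Runs that are not superlinear have order at most 1. In a superlinear run, $2^{n+1}$ consecutive late $n$-steps would traverse a clear cycle. Lemma 1 excludes this, so Lemma 4(iii) applies with $m=2^{n+1}$.

(b) Here $n\ge3$, and a clear cycle exists by Lemma 1. Start from any graded untrapped bracket. Follow the steps of Lemma 2, and take only $n$-steps afterwards. Lemmas 3 and 4(i) give the order $\sigma_n$.

These choices require only computed data. The letter $b_j$ records the side of $u$ on which $x_j$ lies. The sign of $f^{(n+1)}(0)$ is that of the divided difference of $f$ on $X\cup\{u\}$. Should the prescribed step be unavailable, as may happen from other starts, the rule takes the standard step.

PROOF OF THEOREM 2. Lemma A.1 shows that $y$ is never discarded. Lemma 4(ii) bounds the order of the superlinear runs, and the others have order at most 1.

PROOF OF THEOREM 3. Let $n=2$ and suppose a run is superlinear. Admissibility gives $t=b_1+b_2=1$, so all late points are negative. Each late bracket then consists of $e_k$, $e_{k-1}$ and one fixed positive point. By (3), $|e_{k+1}/e_{k-1}|$ is bounded away from zero, a contradiction.

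Let $n\ge3$. Exponents in words will denote repetition. By (5), the standard rule takes an $n$-step except at the two *critical* words $10^n$ and $01^n$, where it takes an $(n-1)$-step. An admissible word either lies on a clear cycle or is carried by $\Phi$, through admissible words, to a critical word. By (4), the standard step acts on the critical words as follows, where $v=10^{n-1}1$ and $\bar v$ is its complement.

| | Case I | Case II | Case III |
|---|---|---|---|
| image of $10^n$ | $10^n$ | $v$ | $v$ |
| image of $01^n$ | $01^n$ | $01^n$ | $\bar v$ |

By Lemma 4(i), a clear cycle gives the order $\sigma_n$, and a fixed critical word gives $\sigma_{n-1}$.

In Cases II and III it remains to follow $v$. In Case III all steps commute with complementation, so $\bar v$ behaves in the same way. Suppose that the first critical word in the $\Phi$-orbit of $v$ is reached after $m-1$ steps and is not fixed. We then say that *the loop exists*. If it does not exist, the orbit of $v$ leads to one of the two outcomes already found.

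On the loop, the steps repeat with period $m\ge2$. Since $D_0$ is the largest entry of $D$, (6) and the spectral radius formula give the average order

$$\rho_n=\bigl[\text{spectral radius of }T_{n-1}T_n^{m-1}\bigr]^{1/m}. \tag{8}$$

Lemma 4(iii) gives $\rho_n<\sigma_n$. The $(n-1)$-steps are isolated, so

$$D_0^{(k+1)}\ge\sum_{j=1}^{n-1}D_0^{(k-j)}+D_0^{(k-n-1)},$$

which gives $\rho_n>\sigma_{n-1}$.

Finally, standard steps have $j\ge n-1\ge2$. By Lemma 3, each outcome is realized on an open set of graded brackets with a suitable word. This completes the proof.

The table of orders follows from Lemmas 1 and B.3, Theorem 5, and the letters generated from $v$ by (4) with $c=0$. These letters are:

- $n=3$: 100111. The loop exists, with $m=3$.
- $n=4$: 100011101111. The fixed word is reached.
- $n=5$: 100001110110010, repeated periodically. This is a clear cycle.
- $n=6$: 1000001110 1101001111 0000100110 1110100010 0011010110 0111001100 1011110101 0010101011 1000111110 111111. The fixed word is reached.

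We close with a remark on cubics and one on the scope of the results.

The case $f^{(4)}>0$ includes a quadratic objective with logarithmic or inverse barriers for linear constraints. In this case a bracket is untrapped exactly when it has two points on each side of $\alpha$. Of the twelve admissible words, only 0101 and 1010 give the order $\sigma_3$ under the standard rule. The proof of Lemma 2 suggests a better rule: discard the worse of the two points among $x_1,x_2,x_3$ that lie on the same side. By that proof and Lemma 3, it gives $\sigma_3$ from every graded untrapped bracket.

All our results are local and asymptotic. We have not determined the average order of runs that are not superlinear, nor the best constant in Theorem 1(a) for $n\ge4$. We do not know whether $M_n$ is primitive modulo 2 for infinitely many $n$.

## Appendix A. The Error Formula and Superlinear Convergence

By Rolle's theorem, $P''-f''=O(L^{n-1})$ uniformly on $J$. Thus $f$ and $P$ are strictly convex on $J$ for small $L$. Both 0 and $u$ therefore lie strictly between the extreme points of a bracket.

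If $u\notin X$, the best point of $X\cup\{u\}$ is interior and has at least two points on one of its sides. Deleting the outermost of these is permitted. So a permitted step always exists. We also take $L$ so small that $f(x)<f(y)$ whenever $x,y\in J$, $y\ne0$ and $|x|\le|y|/2$.

Write $f-P=\omega g$, where $\omega(x)=\prod_j(x-x_j)$ and $g(x)=f[x_0,\ldots,x_n,x]$. From $f'(0)=0$ and $0=P'(u)=P'(0)+uP''(\xi)$ we obtain

$$uP''(\xi)=\omega'(0)g(0)+\omega(0)g'(0).$$

This is a form of the error relation in [14]. It can be written

$$u=A_X\Bigl[\sum_{k=0}^n\prod_{j\ne k}x_j+\theta\prod_{j=0}^nx_j\Bigr]=A_X\,x_1\cdots x_n\Bigl[1+\sum_{j=1}^n\frac{x_0}{x_j}+\theta x_0\Bigr], \tag{A.1}$$

where $A_X=(-1)^ng(0)/P''(\xi)$ and $\theta=-g'(0)/g(0)$. By the mean value theorem for divided differences, $A_X\to A$ uniformly as $X$ shrinks to 0, and $|\theta|\le K$ for a constant $K$. This proves (3).

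LEMMA A.1. *A permitted step from a trapped bracket retains $y$ and produces a trapped bracket.*

PROOF. The point $y$ is extreme, so $y\ne x_0$ and $f(y)\ge f(x_0)$. By Taylor's theorem, $x_0/y\ge-1-K_1|x_0|$ for a constant $K_1$. The other $n-1$ ratios $x_0/x_j$ are at least $|x_0|/L$. Hence the last factor in (A.1) is at least $|x_0|(1/L-K_1-K)$, which is positive for small $L$.

So $u$ has the sign of $Ayx_0^{n-1}$. By (2), this is opposite to the sign of $y$. Since a bracket has points on both sides of 0, the point $y$ must be kept.

PROOF OF LEMMA 3. Suppose $\gamma(X)\le\epsilon$. By (3), $u\ne0$. The point $u$ is the new best point, and each $x_j$ lies on the same side of $u$ as of 0. This gives (5).

After a $j$-step with $j\ge1$, the ratio of $|u|$ to the modulus of every other point is at most $\gamma(X)$. So (3) applies again, and the next point $u'$ satisfies

$$0<|u'/u|\le4|x_0/x_j|. \tag{A.2}$$

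Thus $\gamma$ grows by a factor of at most 4 in each step. It remains at most $\epsilon$ up to $X_{3n}$.

Put $r_k=|e_k/e_{k-1}|$, so that $\gamma(X_k)=\max(r_k,r_{k+1})$ for $k\ge2$. If the step from $X_k$ has $j\ge2$, then

$$|x_0/x_j|=|x_0/x_1|\,|x_1/x_j|\le r_k\gamma(X_{k-1})\le\epsilon r_k.$$

By (A.2), $r_{k+2}\le r_k/2$. By induction, $\gamma$ stays at most $\epsilon$ and $r_k\to0$.

PROOF OF THEOREM 4. Write the starting points as $hy_0,\ldots,hy_n$. Put $\pi_i=\prod_{j\ne i}y_j$ and $E=\sum_i\pi_i$. Let $Y\subset[-1,1]^{n+1}$ be a compact set on which the coordinates are distinct and nonzero, $E\ne0$, and $E\ne\pm\pi_i$ for all $i$. These conditions exclude only a null set, so the complement of $Y$ can have arbitrarily small measure.

Brackets occupy a proportion of $[-h,h]^{n+1}$ that is bounded away from zero. It therefore suffices to show that, for small $h$, every bracket $hy$ with $y\in Y$ generates a superlinear run. All estimates below are uniform on $Y$.

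By (A.1), $e_1=Ah^n(E+o(1))$. If $hy_i$ is discarded first, then $e_2=Ah^n(\pi_i+o(1))$. Hence $|e_1|$, $|e_2|$ and $|e_1\pm e_2|$ are all $\asymp h^n$.

Of the $n\ge3$ remaining starting points, two lie on the same side of the best point. The outer one is dispensable, so the second step discards a starting point. In (A.1) for $X_2$, the sum equals $e_1+e_2$ times the product of $n-1$ starting points, plus $O(h^{3n-2})$. Thus $|e_3|\asymp h^{2n-1}$.

Now either two starting points lie on the same side of $e_3$, or one of them shares its side with $e_1$. So the third step also discards a starting point. The bracket $X_3$ consists of $e_1,e_2,e_3$ and $n-2$ starting points. By (3), $|e_4|\asymp h^{3n-2}$, and therefore $\gamma(X_3)=O(h^{n-1})$. Lemma 3 completes the proof.

## Appendix B. The Indicial Polynomial Modulo 2

We use standard facts about a nonsingular binary linear shift register of length $r$ [7]. The length of the cycle through $0^{r-1}1$ is the order of $x$ modulo the characteristic polynomial. Every cycle length divides this number. In particular, the nonzero words form a single cycle exactly when the polynomial is primitive.

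PROOF OF LEMMA 1. The inadmissible words are $0^{n+1}$, $0^n1$, $1^{n+1}$ and $1^n0$.

Let $n$ be even. Then $\Phi$ is the linear register with polynomial $C_n=M_n$. If this is primitive, the only nonzero cycle contains $0^n1$ and is not clear.

Conversely, suppose that no cycle is clear. Since $\Phi(1^{n+1})=1^n0$, every nonzero word lies on the cycle of $0^n1$ or on that of $1^{n+1}$. The second cycle length divides the first. The first also divides the second, because $(\Phi+I)1^{n+1}=0^n1$. The lengths are thus equal. As the number of nonzero words is odd, the cycles coincide, and $M_n$ is primitive.

Let $n$ be odd. Pass from $w$ to its word of differences $(b_n+b_{n-1},\ldots,b_1+b_0)\in GF(2)^n$. Since $C_n=(x+1)M_n$, the map $\Phi$ induces a permutation $\Psi$ of these words. It is the register with polynomial $M_n$, with $c$ added to each new letter. The inadmissible words are exactly those with difference word $0^n$ or $0^{n-1}1$. So a clear cycle exists if and only if some cycle of $\Psi$ avoids both.

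If $c=0$, then $0^n$ is fixed. Such a cycle exists exactly when $M_n$ is not primitive.

If $c=1$, then $\Psi(0^n)=0^{n-1}1$. Such a cycle exists unless $\Psi$ is a single cycle of length $2^n$. Suppose it is, and represent the affine map $\Psi$ by a matrix of size $n+1$. Then $(\Psi+I)^{2^n}=0$, so $(\Psi+I)^{n+1}=0$. Since $2^{n-1}\ge n+1$ for $n\ge3$, we get $\Psi^{2^{n-1}}=I$, a contradiction.

For Lemma 2, associate with an admissible word its *state* $(W,b)$. Here $b=b_0$, and $W\in\{1,\ldots,n-1\}$ is the number of ones among $b_1,\ldots,b_n$. Put $t(W)=c+W\bmod2$. Both letters are available for deletion, so the possible moves are

$$(W,b)\to(W,t(W)),\qquad (W,b)\to(W+2b-1,t(W)),$$

the second being allowed when $1\le W+2b-1\le n-1$. By (2) and (4), the states of trapped brackets are $(1,0)$ if $t(1)=0$, and $(n-1,1)$ if $t(n-1)=1$.

LEMMA B.1. *Any untrapped state can be reached from any other in at most $2n-3$ moves.*

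PROOF. Consider adjacent levels $W$ and $W+1$. If $t(W)=1$, their four states form the cycle

$$(W,1)\to(W+1,1)\to(W+1,0)\to(W,0)\to(W,1).$$

If $t(W)=0$, the states $(W,1)$ and $(W+1,0)$ can be reached from each other in one move.

These two situations alternate as $W$ increases. So the 4-cycles are linked in a chain. An end level that belongs to no 4-cycle has one trapped state, and its other state is linked to the chain. For $n=3$, $c=1$, there is no 4-cycle and the two untrapped states are linked directly. The bound follows since there are at most $2n-2$ states.

LEMMA B.2. *Let $w^*$ lie on a clear cycle, and let $w$ have the same state. Then $n$ permitted steps carry $w$ to $\Phi^nw^*$.*

PROOF. At each step, see which letter $\Phi$ deletes from the current image of $w^*$. Delete the leftmost occurrence of that letter from the current image of $w$. The two states remain equal, so each step is permitted.

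In $n$ steps, $\Phi$ deletes the original letters $b_n,\ldots,b_1$ of $w^*$. These comprise as many zeros and ones as the corresponding letters of $w$. Hence exactly the original $b_n,\ldots,b_1$ are deleted from $w$, and the remaining words agree.

PROOF OF LEMMA 2. A word on a clear cycle is untrapped. Otherwise $\Phi$ would append only the majority letter until the lone letter was deleted. Now apply Lemmas B.1 and B.2.

LEMMA B.3. *Modulo 2, $M_n$ is primitive for $n=2,3,4,6,7$. It is reducible, and hence not primitive, if $n>2$ and $n\equiv0,1,2,5\pmod8$.*

PROOF. For the five listed values, $M_n$ reduces respectively to

$$x^3+x+1,\quad x^3+x^2+1,\quad x^5+x^3+x^2+x+1,$$
$$x^7+x^5+x^4+x^3+x^2+x+1,\quad x^7+x^6+x^4+x^2+1.$$

Trial division shows that these are irreducible. They are primitive because 7, 31 and 127 are prime.

For odd $n$ we have $M_n=x^n-x^{n-1}-x^{n-3}-\cdots-1$. When $n\equiv1\pmod4$, this has an even number of terms, so 1 is a root modulo 2.

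For even $n$ we use the Stickelberger–Swan theorem [13], which was applied to polynomials of this type in [1]. It says that a monic integer polynomial of even degree, squarefree modulo 2, has an even number of irreducible factors modulo 2 if and only if its discriminant is $1\pmod 8$.

Put $N=n+2\ge10$ and $G=x^N+x^2+x+1$. Modulo 2, $G$ is the reciprocal of $(x+1)C_n$ and $G'=1$. At a root $r$ of $G$,

$$G'(r)=(1-N)(1+2z_r),\qquad z_r=\frac{(1-N/2)r-(N/2)r^{-1}}{1-N}.$$

The first two elementary symmetric functions are $0,0$ for the roots $r$, and $-1,1$ for their reciprocals. For the $z_r$ the first is therefore $N/(2(1-N))$, and the second is congruent to $N/2$ modulo 2. Hence

$$\operatorname{disc}G\equiv(-1)^{N/2}\bigl(1+N(1-N)+2N\bigr)\pmod8.$$

For $N\equiv2,4\pmod8$ this equals 5. So $G$ has an odd number of irreducible factors modulo 2, and $C_n$ has an even number.

## Appendix C. The Best Rule for Cubics

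We prove Theorem 5. Here $n=3$ and $c=0$. Among $x_1,x_2,x_3$, one point is *lone* and the other two form a *pair* on the opposite side of 0. By (4), the new point falls on the side of the lone point.

Call a bracket *balanced* if $x_0$ is on the side of the lone point. Record its vector $D$ as $(\mu,y,z,d)$. The entry $\mu$ belongs to the lone point, $y\le z$ to the pair, and $d$ to $x_0$.

From an unbalanced bracket a paired point must be discarded, and the result is balanced. From a balanced bracket there are two possibilities.

1. The lone point is discarded. The next bracket is balanced, with vector
$$U(\mu,y,z,d)=(d,\ y,\ z,\ \mu+y+z).$$
2. A paired point is discarded. The next bracket is unbalanced. The one after it is balanced, with vector at most
$$V(\mu,y,z,d)=(z,\ d,\ \mu+y+z,\ \mu+z+d).$$
Equality holds if the worse paired point is discarded in both steps.

Both matrices are nonnegative. So the vectors at successive balanced brackets are bounded above by products of $U$ and $V$ applied to $\mathbf1$. Each $U$ accounts for one step and each $V$ for two.

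Let $\rho=\lambda^{1/3}$ and

$$\ell_1=\Bigl(\frac{2\lambda-1}{\lambda(\lambda-1)},\ \frac{\lambda}{\lambda-1},\ \lambda-1,\ 1\Bigr).$$

For a row vector $\ell=(p,q,r,s)$ we have

$$\ell U=(s,\ q+s,\ r+s,\ p),\qquad \ell V=(r+s,\ r,\ p+r+s,\ q+s).$$

The equation for $\lambda$ gives $\ell_1VU=\lambda\ell_1$.

The standard rule follows the loop $1001\to0011\to0111$ and its complement. It applies $U$ and $V$ alternately, with equality. Since $\ell_1$ is positive, its average order on the loop is $\rho$. By Theorem 3, every superlinear standard run has this average order.

For the upper bound we construct an invariant polyhedral gauge, in the manner of [8]. The cone

$$\mathcal K'=\{0\le\mu\le d,\quad 0\le y\le z\le d\le\mu+y+z,\quad z\le\mu+2y\}$$

contains $\mathbf1$. Substitution shows that $U$ and $V$ preserve it. Put $\hat U=U/\rho$, $\hat V=V/\rho^2$, and $\ell_{i+1}=\ell_i\hat V$ for $i=1,2,3$. Then $\ell_2\hat U=\ell_1$ exactly. With $\rho=1.453616\ldots$ we find

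$$\begin{aligned}
\ell_1&\approx(0.8083,\ 1.4827,\ 2.0715,\ 1.0000),&\ell_2&\approx(1.4536,\ 0.9804,\ 1.8362,\ 1.1750),\\
\ell_3&\approx(1.4251,\ 0.8690,\ 2.1130,\ 1.0200),&\ell_4&\approx(1.4827,\ 1.0000,\ 2.1572,\ 0.8940).
\end{aligned}$$

The four remaining products are bounded in the following table. Each coefficient is correct to within $0.001$.

| functional | coefficients of $\mu,y,z,d$ | nonnegative on $\mathcal K'$ because |
|---|---|---|
| $\ell_1-\ell_1\hat U$ | $0.120,\ -0.225,\ -0.042,\ 0.444$ | $y\le z\le d$ |
| $\ell_1-\ell_3\hat U$ | $0.107,\ 0.183,\ -0.084,\ 0.020$ | $z\le\mu+2y$ |
| $\ell_1-\ell_4\hat U$ | $0.193,\ 0.180,\ -0.028,\ -0.020$ | $z\le\mu+2y$ and $d\le2\mu+3y$ |
| $0.05\ell_1+0.95\ell_4-\ell_4\hat V$ | $0.005,\ 0.003,\ 0.007,\ 0.003$ | all coefficients are positive |

Consequently neither $\hat U$ nor $\hat V$ increases $\max_i\ell_iD$ on $\mathcal K'$. It follows that $D_0^{(k)}=O(\rho^k)$ in every superlinear run, and (6) completes the proof.
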